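\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Midpoint Proof of the Enhanced Baillon--Haddad Theorem\\
on Open Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P\'erez-Aros and Vilches proved that, on an open convex subset of a Hilbert
space, a $\beta$-Lipschitz gradient of a convex function is
$1/\beta$-cocoercive, and they characterized these properties through the
convexity of $\frac{\beta}{2}\|\cdot\|^2-f$. We obtain their theorem by summing
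two midpoint inequalities along a row of parallelograms. The same argument
shows that Lipschitz continuity and cocoercivity of the derivative are
equivalent on open convex subsets of any normed space.
\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, $\Omega\subset\HH$ is nonempty, open
and convex, and $\beta>0$. A map $T\colon\Omega\to\HH$ is called
\emph{$1/\beta$-cocoercive} when
\begin{equation}\label{coco}
\|Ty-Tx\|^2\le\beta\langle Ty-Tx,y-x\rangle\qquad(x,y\in\Omega),
\end{equation}
and \emph{$\beta$-Lipschitz} when
\begin{equation}\label{lip}
\|Ty-Tx\|\le\beta\|y-x\|\qquad(x,y\in\Omega).
\end{equation}
The Cauchy--Schwarz inequality leads from \eqref{coco} to \eqref{lip}. The
converse fails for $T=-\beta\operatorname{Id}$, but it holds for gradients of
convex functions.

\begin{theorem}[Baillon--Haddad {\cite[Corollaire~10]{BH}}]\label{classical}
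If a differentiable convex function $f\colon\HH\to\R$ has a $\beta$-Lipschitz
gradient, then this gradient is $1/\beta$-cocoercive.
\end{theorem}

Bauschke and Combettes \cite[Theorem~3.3]{BC} proved the corresponding result
for $C^2$ functions defined only on $\Omega$, and asked whether one derivative
suffices \cite[Remark~3.5]{BC}. The domain is a real obstacle. A standard proof
of Theorem~\ref{classical} symmetrizes the inequality
\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle
+\tfrac{1}{2\beta}\|\nabla f(y)-\nabla f(x)\|^2,
\]
and Drori \cite[Section~2]{Drori} showed that this inequality can fail when
$\Omega$ is a half-plane.

P\'erez-Aros and Vilches \cite[Theorem~3.1]{PV} answered the question
affirmatively, using Rademacher's theorem, generalized Hessians and a reduction
to finite dimensions. The simplest proof we know of is due to D.~and
G.~Wachsmuth \cite[Section~2]{WW}. They show that a two-sided quadratic bound on
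the Taylor remainder of a possibly nonconvex function makes its gradient
Lipschitz, first for nearby points away from the boundary and then globally.
They apply this to $\frac{2}{\beta}f-\frac12\|\cdot\|^2$, and convert the
nonexpansiveness of $\frac{2}{\beta}\nabla f-\operatorname{Id}$ into
cocoercivity of $\nabla f$.

Our purpose is to give a shorter and more direct proof. We compare the values of
$f$ on the two diagonals of a small parallelogram, and add the resulting
inequalities along the segment $[x,y]$. This gives
\[
\langle\nabla f(y)-\nabla f(x),v\rangle\le\tfrac{\beta}{4}\|y-x+v\|^2
\qquad\text{for every }v\in\HH,
\]
and one choice of $v$ turns this into \eqref{coco}.

Section~\ref{prelim} recalls the elementary facts that we need.
Section~\ref{main} contains the theorem, its proof and two by-products.
Section~\ref{final} compares the argument with the earlier ones. Citations of
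\cite{BC,Drori,PV,WW} refer to the arXiv versions.

\section{Notation and Preliminaries}\label{prelim}

Let $f\colon\Omega\to\R$ be convex, with no continuity assumed, and let
$x\in\Omega$. Difference quotients of a convex function of one variable are
nondecreasing. Hence the directional derivative
\[
f'(x;v):=\lim_{t\downarrow0}\frac{f(x+tv)-f(x)}{t}
\]
exists in $\R$ for each $v\in\HH$, and
\begin{equation}\label{tangent}
f'(x;h)\le f(x+h)-f(x)\qquad\text{whenever }x+h\in\Omega.
\end{equation}
The function $f'(x;\cdot)$ is sublinear: it is positively homogeneous by
definition, and subadditive because $2f(x+t(u+v))\le f(x+2tu)+f(x+2tv)$.

G\^ateaux differentiability at $x$ means that
$f'(x;\cdot)=\langle\nabla f(x),\cdot\rangle$ for some vector
$\nabla f(x)\in\HH$. As in \cite{PV}, we write $f\in C^{1,+}(\Omega)$ if $f$ is
Fr\'echet differentiable with a locally Lipschitz gradient.

We shall work with the second-difference condition
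\begin{equation}\label{S}
0\le f(z+h)+f(z-h)-2f(z)\le\beta\|h\|^2
\qquad\text{whenever }z\pm h\in\Omega.
\end{equation}
It holds if $f$ and $\frac{\beta}{2}\|\cdot\|^2-f$ are both convex. Indeed,
since $\|z+h\|^2+\|z-h\|^2-2\|z\|^2=2\|h\|^2$, its two halves are the midpoint
inequalities for these two functions.

\section{The enhanced Baillon--Haddad theorem}\label{main}

The following is the theorem of P\'erez-Aros and Vilches. As in
\cite[Theorem~2.5]{WW}, condition (b) includes lower semicontinuity, which is
not written in \cite{PV}. Example~\ref{linear} shows that it is needed, and
Proposition~\ref{nolsc} describes exactly what happens without it.

\begin{theorem}\label{thm}
Let $\Omega$ be a nonempty open convex set in a real Hilbert space $\HH$. For a
convex function $f\colon\Omega\to\R$ and $\beta>0$, these conditions are
equivalent:
\begin{enumerate}
\item[(a)] $f$ has a G\^ateaux gradient on $\Omega$, and $\nabla f$ is
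$\beta$-Lipschitz;
\item[(b)] $\frac{\beta}{2}\|\cdot\|^2-f$ is convex on $\Omega$, and $f$ is
lower semicontinuous;
\item[(c)] $f$ has a G\^ateaux gradient on $\Omega$, and $\nabla f$ is
$1/\beta$-cocoercive.
\end{enumerate}
Each of them implies that $f\in C^{1,+}(\Omega)$.
\end{theorem}

Applying the theorem on open balls recovers the local statement of \cite{PV}.

\begin{corollary}
A convex function $f\colon\Omega\to\R$ belongs to $C^{1,+}(\Omega)$ exactly when
it is G\^ateaux differentiable and each point of $\Omega$ has a neighborhood on
which $\nabla f$ is cocoercive.
\end{corollary}

\begin{example}\label{linear}
Let $\dim\HH=\infty$ and let $f$ be a discontinuous linear functional on $\HH$.
Both $f$ and $\frac{\beta}{2}\|\cdot\|^2-f$ are convex. However,
$f'(x;\cdot)=f$, so $f$ has a gradient at no point. Thus the theorem is false if
(b) contains no continuity requirement.
\end{example}

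The proof rests on two lemmas. The first is the main step, and the second is a
standard observation that provides differentiability.

\begin{lemma}\label{key}
If a convex function $f\colon\Omega\to\R$ satisfies \eqref{S}, then
\begin{equation}\label{K}
f'(y;v)-f'(x;v)\le\frac{\beta}{4}\|y-x+v\|^2
\qquad\text{for all }x,y\in\Omega\text{ and }v\in\HH.
\end{equation}
\end{lemma}

\begin{proof}
Take an integer $n$ so large that $x+v/n$ and $y+v/n$ lie in $\Omega$. By
convexity, $\Omega$ contains all the points
\[
x_k:=x+\tfrac{k}{n}(y-x),\qquad z_k:=x_k+\tfrac1n v\qquad(0\le k\le n).
\]
For $k<n$, the segments $[x_k,z_{k+1}]$ and $[z_k,x_{k+1}]$ have the same
midpoint $m_k$, and $z_{k+1}-m_k=(y-x+v)/(2n)$. Use the upper bound in \eqref{S}
on the first segment and the lower bound on the second:
\[
f(x_k)+f(z_{k+1})-\frac{\beta}{4n^2}\|y-x+v\|^2
\;\le\;2f(m_k)\;\le\;f(z_k)+f(x_{k+1}).
\]
Thus $f(z_k)-f(x_k)$ increases by at most $\frac{\beta}{4n^2}\|y-x+v\|^2$ when
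$k$ increases by one. After $n$ steps,
\[
\bigl[f(y+\tfrac1nv)-f(y)\bigr]-\bigl[f(x+\tfrac1nv)-f(x)\bigr]
\le\frac{\beta}{4n}\|y-x+v\|^2.
\]
Multiply by $n$ and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{diff}
If a convex function $f\colon\Omega\to\R$ satisfies \eqref{S} and $x\in\Omega$,
then $f'(x;\cdot)$ is linear and
\begin{equation}\label{T}
0\le f(x+h)-f(x)-f'(x;h)\le\beta\|h\|^2
\qquad\text{whenever }x\pm h\in\Omega.
\end{equation}
\end{lemma}

\begin{proof}
Put $z=x$ and $h=tv$ in \eqref{S}, divide by $t$, and let $t\downarrow0$. This
gives $f'(x;v)+f'(x;-v)=0$, and an odd sublinear function is linear. The middle
term of \eqref{T} and its counterpart for $-h$ are nonnegative by
\eqref{tangent}, and their sum is at most $\beta\|h\|^2$ by \eqref{S}.
\end{proof}

\begin{remark}\label{credit}
Testing differentiability by second differences is classical; see
\cite[Chapter~1]{Phelps}. The linearity argument in Lemma~\ref{diff} is the one
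in \cite[Lemma~2.4]{WW}. Comparing the two diagonals is a discrete form of the
polarization identity. Equal subdivisions of $[x,y]$ are used in
\cite[Corollary~3.1]{Drori} and \cite[Lemma~2.1]{WW}, there to chain local
estimates involving gradients. An inequality equivalent to \eqref{K} appears in
the proof of \cite[Lemma~3.4]{WW}, under the restriction that $\|y-x+v\|$ be
small relative to the distances from $x$ and $y$ to the boundary. The two easy
implications below are proved as in \cite[Theorem~2.1]{BC}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
(a)$\Rightarrow$(b): By the Cauchy--Schwarz inequality,
$\beta\operatorname{Id}-\nabla f$ is monotone. So
$\frac{\beta}{2}\|\cdot\|^2-f$ has a nondecreasing derivative along every
segment in $\Omega$, and is convex. By \eqref{tangent} we have
$f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle$, so $f$ is lower semicontinuous.

\smallskip
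(b)$\Rightarrow$(c): Condition \eqref{S} holds, so both lemmas apply. For each
$x\in\Omega$, lower semicontinuity and \eqref{T} show that the linear functional
$f'(x;\cdot)$ is bounded below near $0$, hence continuous. By \eqref{T} again,
$f$ is Fr\'echet differentiable at $x$. Now let $x,y\in\Omega$ and
$p:=\nabla f(y)-\nabla f(x)$. With $v=\frac{2}{\beta}p-(y-x)$, inequality
\eqref{K} reads
\[
\frac{2}{\beta}\|p\|^2-\langle p,y-x\rangle\le\frac{1}{\beta}\|p\|^2,
\]
that is, $\|p\|^2\le\beta\langle p,y-x\rangle$.

\smallskip
(c)$\Rightarrow$(a): Use the Cauchy--Schwarz inequality.

\smallskip
Finally, we saw that (b) gives Fr\'echet differentiability. Together with (a),
this yields $f\in C^{1,+}(\Omega)$.
\end{proof}

The lemmas have two further consequences. The first says that
Example~\ref{linear} is the only obstruction to omitting semicontinuity
from (b).

\begin{proposition}\label{nolsc}
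Let $f\colon\Omega\to\R$ be convex. Then $\frac{\beta}{2}\|\cdot\|^2-f$ is convex
if and only if $f=f_0+\ell$ on $\Omega$, where $\ell\colon\HH\to\R$ is linear,
possibly discontinuous, and $f_0$ is a convex function satisfying
\textup{(a)--(c)}. In particular, lower semicontinuity in \textup{(b)} is needed
at only one point, and may be omitted if $\dim\HH<\infty$.
\end{proposition}

\begin{proof}
Adding a linear functional preserves convexity, which proves sufficiency. For
necessity, fix $x\in\Omega$. The functional $\ell:=f'(x;\cdot)$ is linear by
Lemma~\ref{diff}, so $f_0:=f-\ell$ and $\frac{\beta}{2}\|\cdot\|^2-f_0$ are
convex. For each $y\in\Omega$, the linear functional
$f_0'(y;\cdot)=f'(y;\cdot)-f'(x;\cdot)$ is bounded above on the unit ball by
\eqref{K}, hence continuous. Then \eqref{T}, applied to $f_0$, shows that $f_0$
is continuous, so $f_0$ satisfies (b). If $f$ is lower semicontinuous at one
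point, or if $\dim\HH<\infty$, then $\ell$ is continuous, and so is $f$.
\end{proof}

The second consequence answers the question, raised for Banach spaces in
\cite[Remark~3.2(ii)]{WW}, of whether the inner product is needed for the
equivalence of (a) and (c).

\begin{proposition}\label{normed}
Let $U$ be an open convex subset of a real normed space $X$, and let
$f\colon U\to\R$ be convex with G\^ateaux derivative $Df\colon U\to X^*$. Then
$Df$ is $\beta$-Lipschitz if and only if
\[
\|Df(y)-Df(x)\|_*^2\le\beta\langle Df(y)-Df(x),y-x\rangle\qquad(x,y\in U),
\]
where $\|\cdot\|_*$ is the dual norm and $\langle\cdot,\cdot\rangle$ is the
duality pairing.
\end{proposition}

\begin{proof}
Sufficiency follows from the definition of the dual norm. Suppose that $Df$ is
$\beta$-Lipschitz and $z\pm h\in U$. On $[0,1]$, the function
$t\mapsto f(z+th)+f(z-th)-\beta t^2\|h\|^2$ has derivative
\[
\langle Df(z+th)-Df(z-th),h\rangle-2\beta t\|h\|^2\le0 .
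\]
Comparing its values at $0$ and $1$ gives the upper bound in \eqref{S}, and
convexity gives the lower bound. The proof of Lemma~\ref{key} uses no inner
product, so \eqref{K} holds in $X$. With $p:=Df(y)-Df(x)$ and $v=2w-(y-x)$, it
becomes
\[
2\langle p,w\rangle-\beta\|w\|^2\le\langle p,y-x\rangle\qquad(w\in X).
\]
The supremum of the left side over $w$ is
$\sup_{r\ge0}(2r\|p\|_*-\beta r^2)=\|p\|_*^2/\beta$.
\end{proof}

\section{Conclusions and final remarks}\label{final}

The substance of Theorem~\ref{thm} is the telescoping sum in Lemma~\ref{key}.
There the test vector $v$ is divided by the same $n$ as the segment $[x,y]$. All
the points therefore lie in $\Omega$ for large $n$, whatever the size of $v$,
while $n$ cancels from the final bound.

This is what shortens the argument of \cite{WW}. We need no inner approximations
of $\Omega$, no preliminary bound on $\nabla f(y)-\nabla f(x)$ to make a test
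vector admissible, and no separate local theorem. The integral form of the Taylor
remainder, the passage through $\frac{2}{\beta}\nabla f-\operatorname{Id}$, and
the theorem that lower semicontinuous convex functions on $\Omega$ are locally
Lipschitz also drop out. None of the second-order or finite-dimensional tools of
\cite{PV} is used, nor is Theorem~\ref{classical}, which follows by taking
$\Omega=\HH$.

\end{document}
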